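# A SHORT PROOF OF THE $O(\log n)$ REGRET BOUND FOR SAMPLE MEAN BASED INDEX POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Agrawal's sample mean based index policies for the multi-armed bandit problem. His regret bound was obtained from Cramér's upper bound, properties of the Legendre transform, and a contraction principle. In this paper we prove it, with the same constant and for the same class of policies, without these results. Their place is taken by one application of Jensen's inequality to the conditional law of a single reward, a device due to Csiszár. The original argument tacitly uses exponential moments. We show that the regret bound holds as stated, with finite means alone, and that two assertions accompanying it can fail without a tail condition.

UPPER CONFIDENCE BOUNDS; KULLBACK–LEIBLER NUMBER; JENSEN'S INEQUALITY; WALD'S EQUATION

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 62L05

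## 1. Introduction

In the multi-armed bandit problem a player repeatedly chooses one of several arms, each of which pays i.i.d. rewards from an unknown law. The *regret* is the expected amount lost by not always choosing an arm of highest mean. Lai and Robbins [13] showed that the best attainable growth of the regret is logarithmic, with a constant determined by the Kullback–Leibler number. Agrawal [1] then constructed, for an arbitrary family of reward laws, policies that remember only the sample mean and the sample size of each arm. His main result, Theorem 4.10 of [1], bounds their regret, and is the subject of this paper.

The hypothesis of that theorem concerns Kullback–Leibler numbers, whereas the proof needs probabilities of deviations of a sample mean. In [1] the two are connected through the Legendre transform of the cumulant generating function. Cramér's bound for closed sets estimates the probability by the transform, a second lemma gives the monotonicity of the transform, and a contraction principle identifies it with a minimal Kullback–Leibler number. All three are imported from the literature. The last assumes steepness, has three cases, and rests on the theory of exponential families.

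The later proofs known to us treat special cases. The short arguments of Auer *et al.* [3] and Krishnamurthy [12] start from a given concentration inequality and do not recover the constant. Sharp constants are obtained by Garivier and Cappé [10] and Cappé *et al.* [6] from self-normalized deviation inequalities. The simplest sharp proofs we know are those for Bernoulli rewards by Lattimore and Szepesvári ([14], Chapter 10) and Honda [11]. They use the optimized Chernoff bound, with its exponent identified as the Bernoulli divergence, together with inequalities particular to that divergence. These works also give finite-time bounds, which we do not pursue.

In this paper we bypass the transform. If the sample mean is conditioned to be low, the conditional law of one reward has a low mean. The hypothesis applies directly to that law, and Jensen's inequality converts it into the required probability bound. No exponent has to be optimized or identified, and no minimizing measure has to be found.

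The conditioning device is due to Csiszár [8]; see also Balsubramani [4]. A related non-asymptotic Sanov inequality was applied to bandits with finitely supported rewards by Maillard *et al.* [15]. We retain from [1] the division of sample sizes at $c\log n$ and the use of a last exit time, and we count plays in the standard way of [13], [2], [1]. Our contribution is the resulting self-contained proof, together with two short lemmas that free the regret bound from tail conditions. For different policies, logarithmic regret with merely integrable inferior arms has been obtained by Do and Nguyen [9] and Ramdas [16].

In Section 2 we fix the notation. In Section 3 we prove the two inequalities on which the paper rests. In Section 4 we state and prove the theorem. In Section 5 we recover asymptotic efficiency for exponential families and give two counterexamples.

## 2. The problem

Let $\mathcal N$ be a set of Borel probability measures on $\mathbb R$ with finite means, and write $m_\rho$ for the mean of $\rho$. Arm $j$, $1\le j\le p$, pays $X^j_1,X^j_2,\dots$ on its successive plays. These rewards have law $\rho_j\in\mathcal N$, and all rewards are independent. A policy selects each arm on the basis of earlier plays and rewards. Let $T_n(j)$ count the plays of arm $j$ in the first $n$ stages, and let $m^*:=\max_j m_{\rho_j}$. The regret is

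$$R_n:=\sum_{j:\,m_{\rho_j}<m^*}(m^*-m_{\rho_j})\,E\,T_n(j).\tag{2.1}$$

We write $\bar X_i:=(X_1+\dots+X_i)/i$. An empty supremum of positive integers is $0$, an empty infimum is $\infty$, and $1/0=\infty$, $1/\infty=0$. A law $\rho$ has a *light upper tail* if $\int e^{\theta x}\rho(dx)<\infty$ for some $\theta>0$, and a *light lower tail* if this holds for some $\theta<0$.

*The Kullback–Leibler number.* Put $\mathcal I(\nu,\rho):=\int\log(d\nu/d\rho)\,d\nu$ when $\nu\ll\rho$ and the integrand is $\nu$-integrable. Otherwise put $\mathcal I(\nu,\rho):=\infty$.

*Index policies.* Let $g_{ni}:\mathbb R\to\mathbb R\cup\{\infty\}$, $1\le i\le n$, be Borel functions. The associated policy begins with one play of every arm. For $n\ge p$, it plays at stage $n+1$ an arm $j$ maximizing the index $g_{n,T_n(j)}(\bar X^j_{T_n(j)})$. Ties may be broken by any rule based on the past. The $g_{ni}$ are called *upper confidence bounds* when the following hold, the second for i.i.d. rewards from each $\rho\in\mathcal N$.

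**A1.** $g_{ki}\le g_{ni}$ whenever $i\le k\le n$.

**A2.** For every $z<m_\rho$, $\;P_\rho(g_{ni}(\bar X_i)<z\text{ for some }i\le n)=o(n^{-1})$.

Their *logarithmic rate function* $K$ is given by

$$\frac1{K(\rho,z)}:=\inf_{\varepsilon>0}\limsup_{n\to\infty}\frac{E_\rho\sup\{i\le n:g_{ni}(\bar X_i)\ge z-\varepsilon\}}{\log n}.\tag{2.2}$$

## 3. Probabilistic preliminaries

In this section $X_1,X_2,\dots$ are i.i.d. with a law $\rho$ of finite mean. The first lemma is a case of Csiszár's inequality [8].

**Lemma 3.1** (conditioning). *Let $F$ be an interval such that $A:=\{\bar X_i\in F\}$ has positive probability. Then there is a law $\nu$ with $m_\nu\in F$ and $P(A)\le e^{-i\,\mathcal I(\nu,\rho)}$.*

*Proof.* By symmetry, $X_1,\dots,X_i$ have a common conditional law $\nu$ given $A$. Since $\nu\le\rho/P(A)$, the density $f:=d\nu/d\rho$ exists and is bounded, so $x$ and $\log f(x)$ are $\nu$-integrable. As $F$ is an interval, $m_\nu=E[\bar X_i\mid A]\in F$. By independence and Jensen's inequality,

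$$1=E\prod_{k=1}^i f(X_k)\;\ge\;P(A)\,E\Big[\exp\sum_{k=1}^i\log f(X_k)\,\Big|\,A\Big]\;\ge\;P(A)\,e^{i\,\mathcal I(\nu,\rho)}.\qquad\square$$

The second lemma is the crude form of Chernoff's bound [7], in which the value of the exponent plays no role. Define the last exit times

$$L_n(w):=\sup\{i\le n:\bar X_i\ge w\},\qquad L(w):=\sup\{i\ge1:\bar X_i\ge w\}.$$

**Lemma 3.2.** *If $\rho$ has a light upper tail and $w>m_\rho$, there is $r\in(0,1)$ such that $P(L(w)>t)\le r^t/(1-r)$ for all $t\ge0$. In particular $EL(w)<\infty$.*

*Proof.* The variable $(e^{\theta(X_1-w)}-1)/\theta$ is integrable for small $\theta>0$. As $\theta\downarrow0$ it decreases to $X_1-w$, which has negative mean. Hence $r:=Ee^{\theta(X_1-w)}<1$ for some $\theta>0$. Markov's inequality gives $P(\bar X_i\ge w)\le r^i$. Sum over $i>t$. $\square$

## 4. The sample mean based indices and their regret

Agrawal's indices are built from a function $J:\mathbb R^2\to[0,\infty]$ and numbers $a_{ni}\ge0$, $1\le i\le n$, subject to the following conditions. Condition P1 is that of [1] with the infima in its definition written out.

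**P1.** $J(m_\nu,z)\le\mathcal I(\nu,\rho)$ whenever $\rho\in\mathcal N$ and $\nu$ is a law with finite mean $m_\nu\le z<m_\rho$.

**P2.** $J(x,z)\ge J(x',z)$ whenever $x\le x'\le z$.

**P3.** $J(x,z)\le J(x,z')$ whenever $x\le z\le z'$.

**C1.** $a_{ki}\le a_{ni}$ whenever $i\le k\le n$.

**C2.** $\sum_{i\le c\log n}e^{-ia_{ni}}=o(n^{-1})$ for every $c>0$.

**C3.** For every $I\in[0,\infty]$, the numbers $l_n(I):=\sup\{i\le n:a_{ni}>I\}$ satisfy $\limsup_n l_n(I)/\log n\le1/I$.

**Definition 4.1.** *The indices are*

$$g_{ni}(x):=\inf\{z\ge x:J(x,z)\ge a_{ni}\}.\tag{4.1}$$

*For $x<z$ we write $J(x^+,z^-):=\sup_{x<w<y<z}J(w,y)$.*

By P2 each $g_{ni}$ is non-decreasing, and hence Borel.

**Theorem 4.2** (cf. Agrawal [1], Theorem 4.10). *Assume P1–P3 and C1–C3.*

(a) *The indices satisfy A1. They satisfy A2 at every $\rho\in\mathcal N$ with a light lower tail, and at every $\rho\in\mathcal N$ if $\min_{i\le n}a_{ni}>0$ for all large $n$.*

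(b) *If $\rho\in\mathcal N$ has a light upper tail, then $K(\rho,z)\ge J(m_\rho^+,z^-)$ for all $z>m_\rho$.*

(c) *For all $\rho_1,\dots,\rho_p\in\mathcal N$, the regret of the index policy satisfies*

$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{j:\,m_{\rho_j}<m^*}\frac{m^*-m_{\rho_j}}{J(m_{\rho_j}^+,(m^*)^-)}.$$

*Remark.* The statement in [1] mentions no tail conditions, but its proof uses both. Lemmas 4.12 and 4.13 there need $\sup_\theta\{\theta x-\log E_\rho e^{\theta X_1}\}>0$ at a point $x$ below, respectively above, $m_\rho$. Since $\log E_\rho e^{\theta X_1}\ge\theta m_\rho$, this forces the corresponding tail to be light. Examples 5.2 and 5.3 show that A2 and (b) are false if the conditions are simply omitted.

*Proof.* A1 is immediate from C1. For light-tailed laws the theorem follows from Lemmas 4.3–4.5 below. The remaining cases are covered by Corollary 4.8. $\square$

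We first record the only consequence of P1 that we need. For $\rho\in\mathcal N$, $z<m_\rho$ and $0\le a<\infty$,

$$P_\rho\big(\bar X_i\le z\text{ and }J(\bar X_i,z)\ge a\big)\le e^{-ia}.\tag{4.2}$$

Indeed, $F:=\{x\le z:J(x,z)\ge a\}$ is an interval by P2. If the probability is positive, the law $\nu$ of Lemma 3.1 has $m_\nu\in F$, and so $\mathcal I(\nu,\rho)\ge J(m_\nu,z)\ge a$ by P1.

**Lemma 4.3.** *A2 holds at every $\rho\in\mathcal N$ with a light lower tail.*

*Proof.* By (4.1) and P3,

$$g_{ni}(x)<z\quad\Longrightarrow\quad x<z\ \text{ and }\ J(x,z)\ge a_{ni}.\tag{4.3}$$

Use (4.2) for $i\le c\log n$. For larger $i$ apply Lemma 3.2 to the variables $-X_k$, with $w=-z$. This gives

$$P_\rho(g_{ni}(\bar X_i)<z\text{ for some }i\le n)\le\sum_{i\le c\log n}e^{-ia_{ni}}+\frac{r^{c\log n}}{1-r}.$$

Take $c=2/\log(1/r)$. The last term is then $O(n^{-2})$, and the sum is $o(n^{-1})$ by C2. $\square$

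**Lemma 4.4.** *Part* (b) *holds.*

*Proof.* Let $m_\rho<w<y<z$. If $x<w$ and $g_{ni}(x)>y$, then $a_{ni}>J(x,y)\ge J(w,y)$ by (4.1) and P2. Thus, for any reward sequence,

$$g_{ni}(\bar X_i)>y\quad\Longrightarrow\quad i\le l_n(J(w,y))\ \text{ or }\ \bar X_i\ge w.\tag{4.4}$$

For $\varepsilon<z-y$, the numerator in (2.2) is therefore at most $l_n(J(w,y))+EL(w)$. By C3 and Lemma 3.2, $K(\rho,z)\ge J(w,y)$. Take the supremum over $w$ and $y$. $\square$

**Lemma 4.5.** *Suppose that some arm of mean $m^*$ has a light lower tail. Let $m_{\rho_j}<w<y<m^*$ and $T:=T_n(j)$. Then, with $L_T(w)$ computed from the rewards of arm $j$,*

$$ET\le l_n(J(w,y))+EL_T(w)+o(\log n).\tag{4.5}$$

*Consequently* (c) *holds if, in addition, the inferior arms have light upper tails.*

*Proof.* Let $B_n$ count the stages $k$, $p\le k<n$, after which the index of that best arm is at most $y$. Lemma 4.3, with any $z\in(y,m^*)$, gives $EB_n=\sum_{k<n}o(k^{-1})=o(\log n)$.

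Consider the last play of arm $j$, up to stage $n$, that is made with an index above $y$. Let $i$ be the number of earlier plays of arm $j$, and put $i=0$ if there is no such play. Every play of arm $j$ after its $(i+1)$th is made while all indices are at most $y$, so $T\le i+1+B_n$. If $i\ge1$, then $g_{ni}(\bar X^j_i)>y$ by A1. Since $i\le T$, (4.4) gives $i\le l_n(J(w,y))+L_T(w)$. This proves (4.5).

If arm $j$ has a light upper tail, then $EL_T(w)\le EL(w)<\infty$, and C3 yields

$$\limsup_{n\to\infty}\frac{ET_n(j)}{\log n}\le\frac1{J(w,y)}.\tag{4.6}$$

Take the infimum over $w$ and $y$, and substitute in (2.1). $\square$

This completes the proof for every family to which the argument of [1] applies.

### 4.1. *Finite means only*

Lemma 4.5 used a tail condition on the best arm and another on the inferior arms. The first turns out to be automatic whenever (4.6) has any content. The second can be removed by truncation.

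**Lemma 4.6.** *If $\rho\in\mathcal N$ and $J(w,y)>0$ for some $w\le y<m_\rho$, then $\rho$ has a light lower tail.*

*Proof.* Fix $a\in(0,J(w,y))$, and then $b>\max(w,0)$ with $q:=P(X_1\le b)>e^{-a}$. If $X_1\le-i(b-w)$ and $X_2,\dots,X_i\le b$, then $\bar X_i\le w$. Hence, by P2 and (4.2),

$$P(X_1\le-i(b-w))\,q^{i-1}\le P(\bar X_i\le w)\le e^{-ia}.$$

Thus $P(X_1\le-i(b-w))\le(e^{-a}/q)^i$ for all $i\ge1$, and the lower tail decays exponentially. $\square$

**Lemma 4.7.** *Let $w>m_{\rho_j}$ and $\varepsilon>0$. There is a finite $C$, independent of $n$, such that $T:=T_n(j)$ satisfies $EL_T(w)\le C+\varepsilon\,ET$.*

*Proof.* Let $\delta:=(w-m_{\rho_j})/2$. Write $X^j_k=Y_k+Z_k$, where $Y_k:=\min(X^j_k,M)$ and $M$ is so large that $EZ_1\le\varepsilon\delta$. The $Y_k$ are bounded above and have mean less than $w-\delta$. By Lemma 3.2, $L':=\sup\{i:\bar Y_i\ge w-\delta\}$ has a finite mean $C$.

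If $L'<i\le T$ and $\bar X^j_i\ge w$, then $Z_1+\dots+Z_i\ge i\delta$. Since $Z_k\ge0$, it follows that

$$L_T(w)\le L'+(Z_1+\dots+Z_T)/\delta.$$

The decision to play arm $j$ for the $k$th time is taken before $X^j_k$ is seen, so $\{T\ge k\}$ is independent of $Z_k$. This gives Wald's equation $E(Z_1+\dots+Z_T)=EZ_1\,ET$, and the lemma follows. $\square$

**Corollary 4.8.** *Parts* (a) *and* (c) *hold as stated.*

*Proof.* For (a), suppose that the lower tail of $\rho\in\mathcal N$ is not light. By Lemma 4.6, $J(x,z)=0$ for all $x\le z<m_\rho$. By (4.3), the event in A2 is then empty whenever $\min_{i\le n}a_{ni}>0$.

For (c) it suffices to prove (4.6), and we may assume $J(w,y)>0$. Lemma 4.6 shows that the best arms have light lower tails, so (4.5) holds. By Lemma 4.7,

$$(1-\varepsilon)\,ET_n(j)\le l_n(J(w,y))+o(\log n)\qquad(0<\varepsilon<1).$$

Divide by $\log n$, apply C3, and let $\varepsilon\downarrow0$. $\square$

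## 5. Exponential families and heavy-tailed examples

Put $I(\nu,z^+):=\inf\{\mathcal I(\nu,\rho):\rho\in\mathcal N,\ m_\rho>z\}$. A policy is *asymptotically efficient* if, for all $\rho_1,\dots,\rho_p\in\mathcal N$,

$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{j:\,m_{\rho_j}<m^*}\frac{m^*-m_{\rho_j}}{I(\rho_j,(m^*)^+)}.$$

The right side is the constant in the lower bound of Lai and Robbins [13] and Burnetas and Katehakis [5]. The function

$$J^1(x,z):=\inf\{I(\nu,z^+):m_\nu=x\}$$

satisfies P1–P3 (see the Appendix). We now recover the efficiency assertion of [1], Theorem 5.1, without its steepness assumption.

Let $\rho$ be a non-degenerate law and $c(\theta):=\log\int e^{\theta x}\rho(dx)$. Let $D$ be the interior of the interval on which $c$ is finite. For $\theta\in D$ put $\rho_\theta(dx):=e^{\theta x-c(\theta)}\rho(dx)$. Its mean $\dot c(\theta)$ is continuous and strictly increasing in $\theta$.

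**Corollary 5.1.** *Let $\mathcal N=\{\rho_\theta:\theta\in\Theta\}$, where $\Theta\subset D$ and each point of $\Theta$ is a limit of larger points of $\Theta$. Under C1–C3, the policy based on $J^1$ is asymptotically efficient.*

*Proof.* The function

$$d(\alpha,\eta):=\mathcal I(\rho_\alpha,\rho_\eta)=(\alpha-\eta)\dot c(\alpha)-c(\alpha)+c(\eta)$$

is continuous on $D^2$ and increasing in $\eta\ge\alpha$. Since $\log(d\rho_\alpha/d\rho_\eta)$ is affine, every $\nu$ with mean $\dot c(\alpha)$ satisfies

$$\mathcal I(\nu,\rho_\eta)=\mathcal I(\nu,\rho_\alpha)+d(\alpha,\eta)\ge d(\alpha,\eta).$$

Let $\theta<\alpha<\beta<\lambda$ with $\theta,\lambda\in\Theta$. Then $J^1(\dot c(\alpha),\dot c(\beta))\ge d(\alpha,\beta)$. Letting $\alpha\downarrow\theta$ and $\beta\uparrow\lambda$, we obtain

$$J^1(\dot c(\theta)^+,\dot c(\lambda)^-)\ge d(\theta,\lambda)=I(\rho_\theta,\dot c(\lambda)^+),$$

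where the equality uses the assumption on $\Theta$. Now apply Theorem 4.2(c). $\square$

### 5.1. *Examples*

In both examples $U$ satisfies $P(U>t)=t^{-3/2}$ for $t\ge1$, so that $EU=3$.

*Example 5.2* (A2 can fail with a heavy lower tail). Let $\mathcal N$ contain the law $\rho$ of $-U$, and let $J$ satisfy P1–P3. Put $h_n:=\log n+(\log n)^{1/2}$. Let $a_{ni}:=h_n/i$ for $i\le h_n^2$, and $a_{ni}:=0$ otherwise. Conditions C1–C3 hold (see the Appendix). For large $n$ take $i:=\lfloor h_n^2\rfloor+1\le n$. Then $g_{ni}(x)=x$, and since all rewards are negative,

$$P_\rho(g_{ni}(\bar X_i)<-4)\ge P(U>4i)=(4i)^{-3/2}.$$

The right side is of order $(\log n)^{-3}$, so A2 fails at $z=-4<m_\rho$.

*Example 5.3* (part (b) can fail with a heavy upper tail). Let $\rho$ be the law of $U$, let $\delta_5$ be the point mass at $5$, and take $\mathcal N=\{\rho,\delta_5\}$. The function $J(x,z):=1\{z\ge3\}$ satisfies P2 and P3. It also satisfies P1, because $\mathcal I(\nu,\delta_5)=\infty$ for $\nu\ne\delta_5$. Whatever the $a_{ni}$, we have $g_{nn}(\bar X_n)\ge\bar X_n>5$ as soon as one of the first $n$ rewards exceeds $5n$. For $z=5$, the numerator in (2.2) is therefore at least

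$$n\big[1-(1-(5n)^{-3/2})^n\big]\sim5^{-3/2}\,n^{1/2}.$$

Hence $K(\rho,5)=0$, whereas $J(3^+,5^-)=1$. For the two arms $\rho$ and $\delta_5$, the regret bound in terms of $K$ ([1], Theorem 2.2) is infinite. Theorem 4.2(c) nevertheless gives $\limsup_n R_n/\log n\le2$.

## 6. Conclusion

We have proved Agrawal's theorem from the inequalities of Jensen and Markov. The sharp constant comes from applying P1 to the conditional law of one reward, and a crude geometric bound suffices for every other deviation. With one truncation and Wald's equation, the regret bound extends to all families with finite means, including those for which the intermediate bound on the rate function is false.

## Appendix

*Proof that $J^1$ satisfies P1–P3.* P1 and P3 follow at once from the definition. For P2, let $x\le x'\le z$, $m_\nu=x$, and $\rho\in\mathcal N$ with $m_\rho>z$. Some mixture $\nu'=t\nu+(1-t)\rho$, $0<t\le1$, has mean $x'$. The convexity of $u\log u$ gives $\mathcal I(\nu',\rho)\le t\,\mathcal I(\nu,\rho)\le\mathcal I(\nu,\rho)$. Taking the infimum over $\nu$ and $\rho$ gives $J^1(x',z)\le J^1(x,z)$.

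*Proof that Example 5.2 satisfies C1–C3.* C1 holds because $h_n$ increases. For large $n$ we have $c\log n\le h_n^2$, so the sum in C2 is at most $c\,n^{-1}(\log n)\exp\{-(\log n)^{1/2}\}=o(n^{-1})$. For $0<I<\infty$ we have $l_n(I)\le h_n/I$, which gives C3. The cases $I=0$ and $I=\infty$ are trivial.

## References

[1] Agrawal, R. (1995) Sample mean based index policies with $O(\log n)$ regret for the multi-armed bandit problem. *Adv. Appl. Prob.* **27**, 1054–1078.

[2] Agrawal, R., Hegde, M. and Teneketzis, D. (1988) Asymptotically efficient adaptive allocation rules for the multi-armed bandit problem with switching cost. *IEEE Trans. Autom. Control* **33**, 899–906.

[3] Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002) Finite-time analysis of the multiarmed bandit problem. *Machine Learning* **47**, 235–256.

[4] Balsubramani, A. (2020) Sharp finite-sample concentration of independent variables. arXiv:2008.13293.

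[5] Burnetas, A. N. and Katehakis, M. N. (1996) Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* **17**, 122–142.

[6] Cappé, O., Garivier, A., Maillard, O.-A., Munos, R. and Stoltz, G. (2013) Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* **41**, 1516–1541.

[7] Chernoff, H. (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23**, 493–507.

[8] Csiszár, I. (1984) Sanov property, generalized $I$-projection and a conditional limit theorem. *Ann. Prob.* **12**, 768–793.

[9] Do, T. N. and Nguyen, H. D. (2026) Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140.

[10] Garivier, A. and Cappé, O. (2011) The KL-UCB algorithm for bounded stochastic bandits and beyond. *Proc. 24th Conf. on Learning Theory*, PMLR **19**, 359–376.

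[11] Honda, J. (2019) A note on KL-UCB+ policy for the stochastic bandit. arXiv:1903.07839.

[12] Krishnamurthy, V. (2025) Why most optimism bandit algorithms have the same regret analysis: a simple unifying theorem. arXiv:2512.18409.

[13] Lai, T. L. and Robbins, H. (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6**, 4–22.

[14] Lattimore, T. and Szepesvári, C. (2020) *Bandit Algorithms.* Cambridge University Press.

[15] Maillard, O.-A., Munos, R. and Stoltz, G. (2011) A finite-time analysis of multi-armed bandits problems with Kullback–Leibler divergences. arXiv:1105.5820.

[16] Ramdas, A. (2026) Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
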